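\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\quad}
\newcommand{\pf}{\smallskip\noindent Proof: }
\newcommand{\qed}{\hfill$\Box$}
\begin{document}

\begin{center}
{\LARGE Approximate Edge Theorems of Fixed Dimension for Polynomial Matrices with Scaled Symmetric Uncertainty}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.6cm
\noindent{\bf Abstract:}
We consider $n\times n$ polynomial matrices whose $(i,j)$ entry ranges over a translate of $w_{ij}Q$, where $Q$ is one centrally symmetric polytope of polynomials and $W=(w_{ij})$ is a matrix of tolerances. Under the usual hypotheses of the Edge Theorem, we ask how far such a family must be contracted for its stability to follow from that of the $d$-dimensional faces of the original family, with $d$ independent of $n$. For every class of tolerance matrices, in the worst case over the remaining data, exactly one of three things happens: some fixed $d$ gives an exact test, the relative loss is of exact order $d^{-2}$, or no fixed $d$ certifies any positive fraction of the tolerances. The case is decided by the term rank of $W$ and by an invariant $\tau(W)\le\operatorname{rank}W$. When $W$ has rank one, two-dimensional faces certify half of the tolerances, while edges in general certify no positive fraction.

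\section{Introduction}

Two results underlie the parametric approach to robust stability. Kharitonov \cite{Khar} showed that four polynomials decide the Hurwitz stability of a real interval polynomial. Bartlett, Hollot and Huang \cite{BHH} showed that the edges decide the stability of a polytope of polynomials. In both cases the dimension of the test does not grow with the order of the system. For multilinear dependence on the parameters no such reduction holds in general, as Ackermann \cite{Ack} showed.

For matrices, the vertex test proposed by Bialas \cite{Bialas} is false \cite{BH}, and edges do not suffice either \cite{BFS}. Cobb and DeMarco \cite{CD} showed that general polytopes of $n\times n$ matrices require faces whose dimension grows linearly with $n$. Kokame and Mori \cite{KM} gave an exact test for interval polynomial matrices. Wang, Wang and Yu \cite{WWY} gave one for polytopic polynomial matrices: the $n$ entries along a permutation run over edges, and all other entries stay at vertices. Later work on feedback systems also arrives at tests with $n$ free parameters \cite{W1,W2}. Thus these exact multivariable tests lose the independence of the size of the system.

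This paper determines when that independence can be recovered, and at what cost, for families whose entries are scaled translates of one centrally symmetric polytope. We release only $d$ of the $n$ entries in the test of \cite{WWY}, and ask for the largest fraction $\rho_d$ of the tolerances that this smaller test is guaranteed to certify. We prove that
$$\rho_d\ \ge\ 1-C\,\tau(W)^{14}/d^2 ,$$
where $C$ is an absolute constant. The size $n$, the degree and the number of vertices do not appear. The number $\tau(W)$ is at most the rank of the tolerance matrix $W$, and at most the ratio of its largest entry to its smallest. Conversely, if $\tau$ is unbounded on a class of tolerance matrices, no fixed $d$ gives any guarantee on that class. If the term rank is unbounded, the rate $d^{-2}$ cannot be improved. These negative results use interval polynomial matrices of unrestricted degree.

For tolerances of product form, including equal tolerances, we obtain an explicit statement: stability of the two-dimensional faces implies stability of the family with all tolerances halved. The positive results apply in particular to ordinary interval matrices. We know of no earlier guarantee of this kind that is independent of $n$.

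\section{Preliminaries}

\head{Definition 1} Let $A_0(s)$ be a real $n\times n$ polynomial matrix, $W=(w_{ij})$ a nonnegative $n\times n$ matrix, and $Q=-Q$ a polytope of real polynomials. For $0\le\rho\le1$ put
$$\A(\rho)=\{A_0+\rho\,(w_{ij}q_{ij})_{n\times n}:\ q_{ij}\in Q\}.$$
These families increase with $\rho$. If $Q$ is a box in coefficient space, they are interval polynomial matrices. If $A_0=sI-A_c$ and $Q=[-1,1]$, they describe the interval matrices with centre $A_c$ and radius $\rho W$.

\head{Definition 2} Let $D\subset\mathbb C$. A polynomial matrix is {\em stable} if all roots of its determinant lie in $D$, and a set is stable if all its members are. The triple $(A_0,Q,D)$ is {\em admissible} for $W$ if the determinants of all members of $\A(1)$ are nonzero polynomials of the same degree, and every point outside $D$ can be joined to infinity by a path outside $D$. The open left half plane and the open unit disc satisfy the last condition.

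\head{Definition 3} For $d\ge1$, the test set $\E_d$ consists of the members of $\A(1)$ in which every entry is a vertex of its polytope, except for at most $d$ entries. The exceptional entries lie on edges, and are in distinct rows and distinct columns.

Thus $\E_d$ is a union of faces of $\A(1)$ of dimension at most $d$, and $\E_n$ is the edge test of \cite{WWY}.

\head{Definition 4} $\rho_d(W)$ is the supremum of the $\rho\in(0,1]$ such that, for every admissible triple,
$$\E_d\mbox{ is stable}\ \Longrightarrow\ \A(\rho)\mbox{ is stable}.$$
It is $0$ if there is no such $\rho$. For a nonempty class $\W$ of nonnegative square matrices of arbitrary sizes, $\rho_d(\W)=\inf_{W\in\W}\rho_d(W)$.

Permuting the rows or columns of $W$, or multiplying them by positive numbers, does not change $\rho_d(W)$, since the same operations can be applied to $A_0$.

\head{Definition 5} The {\em term rank} of $W$ is the largest number of positive entries in distinct rows and distinct columns. For a nonnegative matrix $W$, square or not, put
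$$\tau(W)=\sup_{p\ge0}\ \sum_i\max_j\frac{p_iw_{ij}}{\sum_ap_aw_{aj}} .$$
Here and below $0/0=0$.

The sum is the total sensitivity of Langberg and Schulman \cite{LS} for the columns of $W$. A {\em scaled submatrix} of $W$ is obtained by choosing some rows and columns, in any order, and multiplying them by nonnegative numbers. If $G$ is a scaled submatrix, the definition gives $\tau(G)\le\tau(W)$ and
\begin{equation}\label{tau}
\sum_i\max_jg_{ij}\ \le\ \tau(W)\,\max_j\sum_ig_{ij}.
\end{equation}

We have $\tau(W)\le\operatorname{rank}W$, and the rank is at most the term rank. To see the first inequality, let $g_{ij}$ be the quotients in Definition 5, and let $j(i)$ attain the maximum in row $i$. The square matrix $(g_{i,j(i')})_{i,i'}$ has column sums at most $1$ and rank at most $\operatorname{rank}W$. Its eigenvalues have modulus at most $1$, so its trace is at most its rank.

Matrices of full rank can also have small $\tau$. If $W$ is positive, then $\tau(W)\le\max w_{ij}/\min w_{ij}$. If $J_n$ is the matrix of ones, then $\tau(J_n-I_n)\le2$: the row with the largest $p_i$ contributes at most $1$, and so do all other rows together. On the other hand, a triangular matrix with positive diagonal has $\tau=n$, since scaling brings it arbitrarily close to $I_n$.

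\head{Lemma 1} (Edge Theorem \cite{BHH}) Let $D$ be as in Definition 2. Let the nonzero polynomials $f_\lambda$ have a common degree and depend affinely on a point $\lambda$ of a polytope. If some $f_\lambda$ has a root outside $D$, then so does some $f_\lambda$ with $\lambda$ on an edge or at a vertex.

\pf The set of all roots is compact. Follow a path outside $D$ from a root to infinity, and let $s$ be the last root on it. Then $0$ belongs to the polygon $\{f_\lambda(s)\}$. It is not an interior point in $\mathbb C$, since otherwise all points near $s$ would be roots. Hence $0$ lies in the image of a face which is mapped onto a segment or a point. The edges and vertices of that face form a connected set, so they have the same image as the face. \qed

\medskip
The next lemma is the row and column argument of \cite{WWY}.

\head{Lemma 2} Let the triple be admissible. Suppose that $\A(1)$ has an unstable member in which all rows but at most $d$ consist of vertices. Then $\E_d$ has an unstable member, obtained by changing only the exceptional rows.

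\pf The determinant is affine in each row, and an edge of a product of polytopes is a product of one edge with vertices. Apply Lemma 1 to the exceptional rows in turn. Each is left with at most one entry that is not a vertex, and that entry lies on an edge. If a column contains several such entries, apply Lemma 1 to the product of their edges. \qed

\section{Main Results}

\head{Theorem 1} There is an absolute constant $C$ such that every nonempty class $\W$ of nonnegative square matrices satisfies exactly one of the following.

(a) The term rank is bounded on $\W$, say by $k$. Then $\rho_d(\W)=1$ for all $d\ge k$.

(b) The term rank is unbounded, and $\tau=\sup_{W\in\W}\tau(W)$ is finite. Then $\rho_1(\W)=0$, and for all $d\ge1$,
$$\frac1{4000\,d^2}\ \le\ 1-\rho_d(\W)\ \le\ \frac{C\tau^{14}}{d^2}.$$

(c) $\tau(W)$ is unbounded on $\W$. Then $\rho_d(\W)=0$ for all $d$.

\medskip
Section 3.1 proves the guarantees. Section 3.2 constructs the counterexamples and completes the proof.

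\subsection{Polytopic Polynomial Matrices}

\head{Theorem 2} There is an absolute constant $C_0$ with the following property. Let $\tau\ge\max(1,\tau(W))$, $0<\varepsilon\le1/2$ and $d\ge C_0\tau^7/\sqrt\varepsilon$. For every admissible triple, if $\E_d$ is stable, then $\A(1-\varepsilon)$ is stable.

\medskip
The proof keeps a left null vector of an unstable member fixed. Each column then has to satisfy one complex linear equation. We move all entries outside a small set of rows to vertices, and absorb the errors in those rows. The difficulty is that one set of rows has to serve all columns. Three lemmas prepare its choice.

In these lemmas $W$ is a nonnegative matrix, $\tau\ge\max(1,\tau(W))$, and a real number $\varphi_i$ is attached to each row. We write $\ii=\sqrt{-1}$, and for row weights $p\ge0$ we put
$$z_{ij}=w_{ij}(1+\ii\varphi_i),\qquad M_j=\sum_ap_aw_{aj},\qquad h_j(u)=\sum_ap_aw_{aj}|\varphi_a-u| .$$
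Let $\mathcal V$ be the set of all vectors $v=(|\ell(z_{ij})|)_i$, where $j$ is a column and $\ell:\mathbb C\to\mathbb R$ is real-linear. Up to a scalar, such a vector is $(w_{ij})_i$ or $(w_{ij}|\varphi_i-u|)_i$ with $u\in\mathbb R$.

\head{Lemma 3} For each $p\ge0$ there is a set $\mathcal C$ of at most $3\tau$ real numbers such that every column with $M_j>0$ has a {\em centre} $c\in\mathcal C$ satisfying
\begin{equation}\label{centre}
M_j|u-c|\le3h_j(u),\qquad h_j(c)\le4h_j(u)\qquad(u\in\mathbb R).
\end{equation}
Moreover,
\begin{equation}\label{sigma}
\sum_a\ \sup_{v\in\mathcal V}\frac{p_av_a}{\langle p,v\rangle}\ \le\ \sigma:=15\tau^2 .
\end{equation}

\pf Let the measure $\nu$ place the mass $\max_jp_aw_{aj}/M_j$ at $\varphi_a$, for each $a$. Its total mass is at most $\tau$. Let $\mathcal C$ consist of the points at which its distribution function first reaches $1/3,2/3,1,\dots$. Every closed interval of $\nu$-mass at least $1/3$ meets $\mathcal C$.

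The masses $p_aw_{aj}/M_j$ form a probability measure $\nu_j\le\nu$. The closed interval between its lower and upper terciles has mass at least $1/3$, so it contains some $c\in\mathcal C$. Both closed half lines ending at $c$ have $\nu_j$-mass at least $1/3$. This gives the first inequality of (\ref{centre}). The second follows from $h_j(c)\le h_j(u)+M_j|u-c|$.

By (\ref{centre}) and the triangle inequality,
$$\frac{p_aw_{aj}|\varphi_a-u|}{h_j(u)}\ \le\ 4\,\frac{p_aw_{aj}|\varphi_a-c|}{h_j(c)}+3\,\frac{p_aw_{aj}}{M_j}.$$
The right side also bounds the quotient belonging to $v=(w_{ij})_i$. Apply Definition 5 with the weights $p_a|\varphi_a-c|$ for each $c\in\mathcal C$, and with the weights $p_a$. The sum in (\ref{sigma}) is at most $4\cdot3\tau\cdot\tau+3\tau\le15\tau^2$. \qed

\medskip
Write $v(F)=\sum_{a\in F}v_a$. For sets of rows $F\subset I$, say that $F$ {\em $\eta$-dominates} $I$ if $v_i\le\eta\,v(F)$ for all $i\in I\setminus F$ and all $v\in\mathcal V$. The reweighting and the leave-one-out step in the next proof resemble arguments used for leverage scores in \cite{Cohen}.

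\head{Lemma 4} For $0<\eta\le1$, every set $I$ of rows is $\eta$-dominated by a subset of at most $2700\tau^4/\eta$ rows.

\pf Assume $I\ne\emptyset$, and give weight zero to the rows outside $I$. Put $\alpha=\eta/(5\sigma)$ and $s_i(p)=\sup_{v\in\mathcal V}v_i/\langle p,v\rangle$. On $(0,\infty)^I$ the function $s_i$ is finite, nonincreasing and homogeneous of degree $-1$, hence continuous. Consider the map of the cube $[1/|I|,1]^I$ into itself which replaces each $p_i$ by the point of $[1/|I|,1]$ nearest to $p_i+s_i(p)-\alpha$. By Brouwer's theorem it has a fixed point $p$. At this point,
$$p_i<1\ \Rightarrow\ s_i(p)\le\alpha,\qquad p_i>1/|I|\ \Rightarrow\ s_i(p)\ge\alpha .$$
The second implication and (\ref{sigma}) give $\sum_ip_i\le1+\sigma/\alpha$.

Form a random set $F$ by including each $i$ independently with probability $p_i$. The quantity $t_i=\sup_vv_i/v(F\cup\{i\})$ does not depend on whether $i\in F$. Hence
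$$\mathbb E\sum_{i\in I}p_it_i=\mathbb E\sum_{i\in F}t_i\le\sigma ,$$
by (\ref{sigma}) applied to the indicator of $F$. So some outcome of positive probability has
$$\sum_ip_it_i\le2\sigma,\qquad|F|\le2(1+\sigma/\alpha)\le12\sigma^2/\eta=2700\tau^4/\eta .$$
This $F$ contains every $i$ with $p_i=1$. For $v\in\mathcal V$, let $\mu$ be the largest $v_i$ with $p_i<1$, or $0$ if there is none. For those $i$ we have $v_i\le t_i(v(F)+\mu)$. Therefore
$$\mu\le\alpha\langle p,v\rangle\le\alpha\bigl(v(F)+2\sigma(v(F)+\mu)\bigr)\le\tfrac35\eta\,v(F)+\tfrac25\mu ,$$
and $\mu\le\eta\,v(F)$. \qed

\medskip
The following lemma is the source of the rate $d^{-2}$.

\head{Lemma 5} Let $F_0$ $\eta$-dominate the set of all rows, and define $M_j,h_j$ with $p$ the indicator of $F_0$. Let $(a_t,b_t)$ be pairs of rows outside $F_0$ such that the intervals with endpoints $\varphi_{a_t},\varphi_{b_t}$ are nondegenerate and have disjoint interiors. Then
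$$\sum_t\max_j\frac{w_{a_tj}\,|\varphi_{a_t}-\varphi_{b_t}|}{h_j(\varphi_{b_t})}\ \le\ 4200\,\tau^2\eta .$$

\pf By domination, each quotient is at most $\eta$, and columns with $M_j=0$ vanish. Scale the other columns so that $M_j=1$. Fix $c\in\mathcal C$, keep only the columns with centre $c$, and translate the $\varphi_i$ so that $c=0$. Put $\kappa_j=h_j(0)$. Domination and (\ref{centre}) give, for $a\notin F_0$,
$$w_{aj}\le\eta,\qquad w_{aj}|\varphi_a|\le\eta\kappa_j,\qquad h_j(u)\ge(|u|+\kappa_j)/7 .$$

At most two intervals contain $0$, and they contribute at most $2\eta$. For the other intervals, columns with $\kappa_j=0$ contribute nothing and can be discarded. Divide these intervals into four classes according to their side of $0$ and the order of $\varphi_{a_t},\varphi_{b_t}$. Within a class the rows $a_t$ are distinct. Fix a class, and write $l_t=|\varphi_{a_t}|$, $r_t=|\varphi_{b_t}|$ and $\omega_{tj}=w_{a_tj}$. We claim that the bounds $\omega_{tj}\le\eta\min(1,\kappa_j/l_t)$ imply
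\begin{equation}\label{claim}
\sum_t\max_j\frac{\omega_{tj}|r_t-l_t|}{r_t+\kappa_j}\ \le\ 49\tau\eta .
\end{equation}

Replacing $l_t,r_t,\kappa_j,\omega_{tj}$ by $1/l_t,\,1/r_t,\,1/\kappa_j,\,\omega_{tj}l_t/\kappa_j$ preserves these bounds and each quotient in (\ref{claim}), and only scales the matrix $(\omega_{tj})$. So we may assume $l_t<r_t$, and number the intervals so that $r_{t-1}\le l_t$. Put
$$\delta_t=1-l_t/r_t\in(0,1),\qquad x_t=\delta_1+\dots+\delta_t,\qquad X_j=\sum_{t:\,r_t\le\kappa_j}\delta_t .$$
Then $r_t\ge e^{\delta_t}l_t\ge e^{\delta_t}r_{t-1}$. If $r_t\le\kappa_j$, this gives $r_t/\kappa_j\le e^{x_t-X_j}\le1$. If $r_t>\kappa_j$, then $x_t>X_j$. In both cases the quotient in (\ref{claim}) is at most
$$g_{tj}=\omega_{tj}\,\delta_t\,e^{(x_t-X_j)/2}.$$
The matrix $(g_{tj})$ is a scaled submatrix of $W$. We bound its column sums.

Let $t_0$ be the first index with $r_{t_0}>\kappa_j$, if there is one. For $t>t_0$,
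$$\kappa_j/l_t\le r_{t_0}/r_{t-1}\le e^{-(x_{t-1}-x_{t_0})}\le e^{2-(x_t-X_j)} .$$
Thus $\omega_{tj}\le\eta\min(1,e^{2-(x_t-X_j)})$ for every $t$. Since $x_t-x_{t-1}=\delta_t<1$,
$$\sum_tg_{tj}\le\eta e^2\sum_t\delta_te^{-|x_t-X_j|/2}\le\eta e^{5/2}\int_{\mathbb R}e^{-|x|/2}\,dx<49\eta .$$
Now (\ref{tau}) gives (\ref{claim}). Summing over classes and centres gives the bound $3\tau(2\eta+4\cdot7\cdot49\tau\eta)\le4200\tau^2\eta$. \qed

\medskip\noindent
Proof of Theorem 2: Suppose that a member of $\A(1-\varepsilon)$ is singular at some $s\notin D$, with left null vector $y\ne0$. Let $K=\{q(s):q\in Q\}$, and let $V$ be the set of values at $s$ of the vertices of $Q$. Then $V=-V$ and $K=\operatorname{conv}V$. At $s$ the member equals $A_0(s)+(w_{ij}k_{ij})$ with $k_{ij}\in(1-\varepsilon)K$.

We shall find a set $F$ of at most $d$ rows and change the $k_{ij}$ within $K$, preserving every sum $\sum_iy_iw_{ij}k_{ij}$, so that $k_{ij}\in V$ for all $i\notin F$. The new numbers are values of polynomials in $Q$, which can be taken to be vertices for $i\notin F$. The resulting member of $\A(1)$ is singular at $s$, and Lemma 2 then shows that $\E_d$ is not stable.

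Multiply $y$ by a scalar so that no nonzero component is purely imaginary. Then $y_i=m_i(1+\ii\varphi_i)$ with $m_i,\varphi_i$ real. Absorb the sign of $m_i$ into $k_{ij}$, and absorb $|m_i|$ into row $i$ of $W$. This does not increase $\tau(W)$, and the sums to be preserved become $\sum_iz_{ij}k_{ij}$.

\smallskip
{\em Step 1: choice of the rows.} Put
$$g=10800\tau^4,\qquad\beta=\varepsilon/(4g),\qquad\eta=\sqrt\beta/\tau .$$
By Lemma 4, choose $F_0$ which $\eta$-dominates the set of all rows, and define $h_j$ as in Lemma 5. Call an ordered pair $(a,b)$ of rows outside $F_0$ {\em bad} if $w_{aj}|\varphi_a-\varphi_b|>\beta h_j(\varphi_b)$ for some $j$.

Go through the rows outside $F_0$ in order of increasing $\varphi$, collecting them into groups. Start a new group whenever the next row would create a bad pair in the current one. Each group except the last gives a bad pair, formed by one of its rows and the first row of the next group. The intervals of these pairs are nondegenerate and have disjoint interiors. By Lemma 5 there are at most $1+4200\tau^2\eta/\beta$ groups.

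In each group choose a $\frac14$-dominating subset of at most $g$ rows. Let $F$ be the union of these subsets and $F_0$. For a suitable absolute constant $C_0$,
$$|F|\le\frac{2700\tau^5}{\sqrt\beta}+g\Bigl(1+\frac{4200\tau}{\sqrt\beta}\Bigr)\le\frac{C_0\tau^7}{\sqrt\varepsilon}\le d .$$

{\em Step 2: all but two entries of a column.} Fix a column $j$ and omit it from the notation. The Shapley--Folkman lemma \cite{Starr} says that a point in a sum of convex hulls of planar sets is a sum of points of these hulls, all but at most two of which belong to the sets themselves. Apply it to the sets $z_iV$ with $i\notin F$. Without changing $\sum_{i\notin F}z_ik_i$, we obtain $k_i\in K$ for all $i\notin F$, and $k_i\in V$ with at most two exceptions. The entries in $F$ still lie in $(1-\varepsilon)K$.

\smallskip
{\em Step 3: removal of an exception.} We use the inclusion
\begin{equation}\label{schneider}
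(1+L)K\subset V+LK\qquad(L\ge2),
\end{equation}
the planar case of a bound of Schneider \cite{Sch}. Indeed, a point of $K$ is a convex combination of three points of $V$, and one of the coefficients is at least $1/3\ge1/(1+L)$.

Let $i$ be an exception, and suppose that all entries in $F$ lie in $\rho K$, where $1/2\le\rho\le1$. If $z_i=0$, replace $k_i$ by any point of $V$. Otherwise let $G$ be the dominating subset of the group of $i$, and put
$$\theta(z)=\im z-\varphi_i\re z,\qquad P=\sum_{b\in F_0}\sgn(\varphi_b-\varphi_i)\,z_b .$$
Then $\theta(z_a)=w_a(\varphi_a-\varphi_i)$, so $\theta(z_i)=0$ and $\theta(P)=h(\varphi_i)$. We claim that there are real numbers $\lambda_a,\mu_a$ with
$$z_a=\lambda_az_i+\mu_aP,\qquad|\mu_a|\le\beta\qquad(a\in G),$$
where $\lambda_a=\ell(z_a)$ for a real-linear functional $\ell$ with $\ell(z_i)=1$.

If $h(\varphi_i)>0$, take coordinates in the real basis $z_i,P$ of $\mathbb C$. Then $|\mu_a|=|\theta(z_a)|/h(\varphi_i)\le\beta$, because $(a,i)$ is not bad. If $h(\varphi_i)=0$, domination by $F_0$ gives $\theta(z_a)=0$. Then $z_a$ is a real multiple of $z_i$, and we take $\mu_a=0$. This proves the claim.

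Domination by $G$ gives $\Lambda=\sum_{a\in G}|\lambda_a|\ge4$. The point $k_i+\sum_{a\in G}\lambda_ak_a$ lies in $(1+\Lambda\rho)K$, and $\Lambda\rho\ge2$. By (\ref{schneider}) it equals $v+\Lambda k'$ with $v\in V$ and $k'\in\rho K$. Replace $k_i$ by $v$, and replace $k_a$ by $k'_a=\sgn(\lambda_a)k'$ for $a\in G$. The old column sum minus the new one is $Pe$, where
$$e=\sum_{a\in G}\mu_a(k_a-k_a')\in2g\beta K=\tfrac\varepsilon2K .$$
Adding $\sgn(\varphi_b-\varphi_i)\,e$ to $k_b$ for each $b\in F_0$ restores the sum exactly. The entries in $F$ now lie in $(\rho+\varepsilon/2)K$, and $i$ is no longer an exception.

After at most two such exchanges, all entries outside $F$ are in $V$ and all entries in $F$ are in $K$. Doing this in every column completes the proof. \qed

\medskip
The constant in Theorem 2 is very large. In terms of the rank there are bounds with small constants.

\head{Theorem 3} Let the triple be admissible for $W$.

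(i) If $W$ has rank one and $\E_2$ is stable, then $\A(1/2)$ is stable.

(ii) If $W$ has rank $k\ge1$, $T>4$ is an integer and $\E_{2kT}$ is stable, then $\A(1-4/T)$ is stable.

\pf (i) Write $w_{ij}=a_ib_j$ with $a_i,b_j\ge0$. Suppose that a member of $\A(1/2)$ is singular at $s\notin D$, with right null vector $x\ne0$. For $q\in Q^n$ put $L(q)=\sum_jb_jq_j(s)x_j$. Choose vertices $e,f$ of $Q^n$ maximizing the area of the parallelogram spanned by $L(e)$ and $L(f)$. If all these areas vanish, choose $e=f$ maximizing $|L(e)|$. By Cramer's rule, or directly in the degenerate case,
$$L(Q^n)\subset[-1,1]L(e)+[-1,1]L(f)\subset2\operatorname{conv}\{\pm L(e),\pm L(f)\}.$$
So the element of $\frac12Q^n$ used in each row can be replaced by an element of $\operatorname{conv}\{\pm e,\pm f\}$, and $x$ remains a null vector. We obtain an unstable member of $\A(1)$ of the form
$$A_0+\Bigl(a_ib_j\Bigl(u_i\frac{e_j+f_j}2+u_i'\frac{e_j-f_j}2\Bigr)\Bigr)_{n\times n},\qquad u,u'\in[-1,1]^n .$$

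All matrices of this form belong to $\A(1)$. The term containing $u$ is a column depending linearly on $u$, times a fixed row. Hence the determinant is affine in $u$ for fixed $u'$, and likewise in $u'$ for fixed $u$. Apply Lemma 1 to $u$ and then to $u'$. This gives an unstable member in which at most one component of $u$ and at most one component of $u'$ differ from $\pm1$. Every row with $u_i,u_i'\in\{-1,1\}$ uses one of the vertices $\pm e,\pm f$. Lemma 2 applies with $d=2$.

(ii) Suppose that a member of $\A(1-4/T)$ is singular at $s\notin D$. Take a left null vector $y$, and define $K,V,k_{ij}$ as in the proof of Theorem 2. The vectors $R_i=(y_iw_{ij})_j$ span a real space of dimension at most $2k$. Choose among them a basis of their span of maximal volume, and remove it. Repeat with the remaining vectors until $T$ bases, possibly empty, have been chosen. Let $F$ be the set of chosen rows, so that $|F|\le2kT$.

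By Cramer's rule, each $R_i$ with $i\notin F$ has coefficients in $[-1,1]$ in each basis. Averaging gives $R_i=\sum_{a\in F}c_{ia}R_a$ with real $c_{ia}$ and $|c_{ia}|\le1/T$. In each column carry out Step 2 above. Replace an exceptional $k_{ij}$ by any $v\in V$, and add $c_{ia}(k_{ij}-v)\in\frac2TK$ to $k_{aj}$ for each $a\in F$. This preserves the column sum, and after at most two replacements all entries are still in $K$. Lemma 2 applies. \qed

\head{Remark 1} If $Q$ has $v$ vertices, the proof of (i) uses at most $n^44^nv^{4n+2}$ faces, each of dimension at most two. They are specified by $e$ and $f$, two exceptional rows, an edge of $Q^n$ for each of these rows, and one of $\pm e,\pm f$ for each other row. For positive $W$, the exact test of \cite{WWY} has faces of dimension $n$, with $n!$ permutations and $v^{n(n-1)}$ choices of vertices for each.

\subsection{Interval Polynomial Matrices}

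All counterexamples will have $Q=[-1,1]$, and $D$ will be the open left half plane. We first construct them at a single frequency.

For a nonnegative matrix $U$, let $\Sigma_d(U)$ be the compact set of real matrices $\Delta$ with $|\Delta_{ij}|\le u_{ij}$, the inequality being strict for at most $d$ entries. A complex $m\times m$ matrix $A$ is a {\em $(d,\rho)$-obstruction} for $U$ if

\smallskip
(1) $A+\Delta^*$ is singular for some real $\Delta^*$ with $|\Delta^*_{ij}|\le\rho u_{ij}$, and

(2) $A+t\Delta$ is nonsingular for all $\Delta\in\Sigma_d(U)$ and all $t\in[0,1]$.

\smallskip\noindent
Say that $\W$ {\em approximates} the $m\times m$ matrix $U$ if $U$ is a limit of submatrices, scaled by positive numbers, of members of $\W$ of size at least $2m$.

\head{Lemma 6} Let $0<\rho<1$. If $\W$ approximates $U$ and $U$ has a $(d,\rho)$-obstruction, then $\rho_d(\W)\le\rho$.

\pf Fix $\rho'\in(\rho,1)$, and let $A$ be the obstruction. After permuting and scaling a member of $\W$, we have an $n\times n$ matrix $W$, with $n\ge2m$, whose leading $m\times m$ block $U'$ is as close to $U$ as we wish. If it is close enough, then $\rho U\le\rho'U'$ entrywise, and by compactness condition (2) holds for $U'$.

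Put $M=A^{-1}$. Let $\Omega$ be the open set of complex $n\times n$ matrices $X$ with $\det(I+\Delta X)\ne0$ for all $\Delta\in\Sigma_d(W)$. By condition (2) and its complex conjugate, $\Omega$ contains $X\oplus0$ for every $X$ in the compact set
$$\mathcal T=[0,1]M\ \cup\ [0,1]\overline M .$$

We construct a real rational matrix $G=N/(1+s)^r$, with $N$ a polynomial matrix of degree less than $r$, such that $G(\ii)=M$ and the values of $G$ on $\re s\ge0$ are as close to $\mathcal T$ as we wish. For $\alpha,\delta\in(0,1)$ put
$$\gamma(s)=\Bigl(\frac{\delta}{\delta+s-\ii}\Bigr)^{\alpha},\qquad G_0(s)=\gamma(s)M+\overline{\gamma(\bar s)}\,\overline M ,$$
using the principal branch. On $\re s\ge0$ we have $|\gamma|\le1$ and $|\arg\gamma|\le\alpha\pi/2$. Also $\gamma(\ii)=1$, and $|\gamma(s)|\le\delta^\alpha$ when $\im s\le0$. Choose first $\alpha$ and then $\delta$ small. Then all values of $G_0$ are close to $\mathcal T$, and $G_0(\ii)$ is close to $M$.

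The variable $\zeta=1/(1+s)$ maps the closed right half plane, with infinity, onto a closed disc. As a function of $\zeta$, the matrix $G_0$ is continuous on this disc and analytic inside it, commutes with conjugation, and vanishes at $\zeta=0$. So it is a uniform limit of real matrix polynomials in $\zeta$ without constant term. At $s=\ii$ the numbers $\zeta,\zeta^2$ form a real basis of $\mathbb C$. Adding $B_1\zeta+B_2\zeta^2$, with small real matrices $B_1,B_2$, to a good approximant makes its value at $\ii$ exactly $M$. This gives $G$.

Let $f(s)=L(1+s)^r$ with $L>0$, and put
$$A_0=\begin{pmatrix}0&fI_m&0\\ fI_m&-f^2G&0\\0&0&fI_{n-2m}\end{pmatrix},\qquad
A_0^{-1}=\begin{pmatrix}G&I_m/f&0\\ I_m/f&0&0\\0&0&I_{n-2m}/f\end{pmatrix}.$$
Then $A_0$ is a real polynomial matrix, and $\det A_0=\pm f^n$ is Hurwitz. For constant $\Delta$,
$$\det(A_0+\Delta)=\det A_0\cdot\det(I+\Delta A_0^{-1}).$$
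Since $A_0^{-1}$ vanishes at infinity, the degree does not depend on $\Delta$, and the triple is admissible. For a good enough $G$ and large $L$, we have $A_0^{-1}(s)\in\Omega$ whenever $\re s\ge0$. Hence $\E_d$ is stable. However, $A_0+(\Delta^*\oplus0)$ belongs to $\A(\rho')$ and is singular at $s=\ii$. Thus $\rho_d(W)\le\rho'$, and we let $\rho'$ decrease to $\rho$. \qed

\head{Lemma 7} (i) $I_{d+2}$ has a $(d,\rho)$-obstruction for every $\rho\in(0,1)$.

(ii) $J_2$ has a $(1,\rho)$-obstruction for every $\rho\in(0,1)$.

(iii) $J_{2d}$ has a $(d,\rho)$-obstruction for $\rho=1-1/(4000d^2)$.

\pf (i) Let $m=d+2$, $\Delta^*=\frac\rho m\operatorname{diag}(1,\dots,m)$ and $A=-\Delta^*+\ii(mI_m-J_m)$. The vector of ones is a null vector of $A+\Delta^*$. Conversely, suppose that $(A+\Delta)x=0$ with $\Delta$ real diagonal and $x\ne0$. The imaginary part of $x^*(A+\Delta)x$ gives $x^*(mI_m-J_m)x=0$. So $x$ is a multiple of the vector of ones, and then $\Delta=\Delta^*$. Every matrix in $t\Sigma_d(I_m)$ has two diagonal entries of equal modulus, and $\Delta^*$ does not.

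(ii) Take $A=-\ii\rho I_2$, and let $\Delta^*$ be skew-symmetric with $\Delta^*_{12}=\rho$. A real $2\times2$ matrix $\Delta$ with a nonzero imaginary eigenvalue has trace zero and positive determinant. If its entries are bounded by $1$, then $\Delta_{11}^2=\Delta_{22}^2<-\Delta_{12}\Delta_{21}\le1$. So $\Delta\notin\Sigma_1(J_2)$.

(iii) We prove a stability version of Pick's bound \cite{Pick} for the imaginary parts of eigenvalues. Let $m=2d$, $c=10^{-3}$ and $\varepsilon=c/m^2$, so that $\rho=1-\varepsilon$. Let $S_{ab}=\sgn(b-a)$. If $\zeta^m=-1$, the vector $(\zeta^a)_a$ is an eigenvector of $S$ with eigenvalue $(1+\zeta)/(1-\zeta)$. So the Hermitian matrix $-\ii S$ has the eigenvalues
$$\lambda_k=\cot\frac{(2k-1)\pi}{2m},\qquad k=1,\dots,m .$$
We have $\lambda_1\le m$, and $\lambda_2\le\lambda_1/3$ since $x\cot x$ decreases on $(0,\pi)$. A unit eigenvector for $\lambda_1$ is $\xi=(e^{\ii\pi a/m}/\sqrt m)_a$.

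Take $A=-\ii\rho\lambda_1I_m$ and $\Delta^*=\rho S$. For condition (2) it suffices to prove the following. If $\Delta$ is real, $|\Delta_{ab}|\le1$, and $\Delta x=\ii\lambda x$ with $\|x\|_2=1$ and $\lambda\ge\rho\lambda_1$, then
\begin{equation}\label{diag}
\sum_a|\Delta_{aa}|<m/2 .
\end{equation}
Indeed, more than $d$ diagonal entries then have modulus less than $1$.

Conjugating by a signed permutation matrix, we may assume that $x_1,\dots,x_m$ have nondecreasing arguments in $[0,\pi)$. Put $[a,b]=\im(\bar x_ax_b)$ and $E=S-\Delta$. For $a\ne b$, each of $[a,b]$ and $E_{ab}$ is zero or has the sign of $S_{ab}$. Hence
\begin{equation}\label{defect}
0\le\sum_{a\ne b}|E_{ab}|\,|[a,b]|=\im x^*Sx-\lambda\le\lambda_1-\lambda\le\varepsilon m .
\end{equation}
In particular $\im x^*Sx\ge(1-\varepsilon)\lambda_1$. Since $\lambda_2\le\lambda_1/3$, the component of $x$ orthogonal to $\xi$ has squared norm at most $3\varepsilon/2$. After multiplying $\xi$ by a scalar of modulus one, $e=x-\xi$ satisfies $\|e\|_2^2\le3\varepsilon$. Put $\delta_a=m^{3/2}|e_a|$. Then $\sum_a\delta_a^2\le3cm$ and $|x_a|\le2/\sqrt m$.

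For $a\ne b$ let $r_{ab}=\min(|a-b|,m-|a-b|)\ge1$. We have
$$|\im\bar\xi_a\xi_b|\ge\frac{2r_{ab}}{m^2},\qquad\bigl|[a,b]-\im\bar\xi_a\xi_b\bigr|\le\frac{3\max(\delta_a,\delta_b)}{m^2}.$$
So $|[a,b]|\ge1/m^2$ unless $r_{ab}<3\max(\delta_a,\delta_b)$. The number of ordered pairs of the latter kind is at most $4\sum_a\lfloor3\delta_a\rfloor\le36\sum_a\delta_a^2\le108cm$. Since $|E_{ab}|\le2$, inequality (\ref{defect}) yields
$$\sum_{a\ne b}|E_{ab}|\le\varepsilon m^3+216cm=217cm .$$
Next, $E\xi=\ii(\lambda_1-\lambda)\xi-\ii\lambda e+\Delta e$, so $\|E\xi\|_2\le\varepsilon m+2m\sqrt{3\varepsilon}\le5\sqrt c$. Finally,
$$|\Delta_{aa}|=|E_{aa}|\le\sqrt m\,|(E\xi)_a|+\sum_{b\ne a}|E_{ab}| .$$
Summing over $a$ gives $\sum_a|\Delta_{aa}|\le(5\sqrt c+217c)m<m/2$, which is (\ref{diag}). \qed

\head{Lemma 8} (i) If $\tau$ is unbounded on $\W$, then $\W$ approximates every $I_m$.

(ii) If $\tau$ is bounded on $\W$ and the term rank is not, then $\W$ approximates every $J_m$.

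\pf It suffices to find submatrices close to $I_m$ or $J_m$ for all $m$. The condition on the size follows on replacing $m$ by $2m$.

(i) Let $g_{ij}$ be the quotients in Definition 5, and let $\pi_i=g_{i,j(i)}$ be the maximum of row $i$. We can choose $W\in\W$ and $p$ so that $T=\sum_i\pi_i$ is as large as we wish. Draw rows $i_1,\dots,i_m$ independently with probabilities $\pi_i/T$, and put
$$H_{ab}=g_{i_a,j(i_b)}/\pi_{i_a}.$$
Then $H_{aa}=1$. Since the column sums of $(g_{ij})$ are at most $1$, we have $\mathbb EH_{ab}\le1/T$ for $a\ne b$. So some outcome has $\sum_{a\ne b}H_{ab}\le m^2/T$. A repeated row or column would give an off-diagonal entry equal to $1$. For $T>m^2$ this $H$ is therefore a submatrix of $W$ scaled by positive numbers, and $H\to I_m$ as $T\to\infty$.

(ii) Members of $\W$ have arbitrarily large square submatrices with positive diagonal. In such a submatrix, colour a pair $a<b$ according to whether $w_{ab}$ is zero. Ramsey's theorem gives arbitrarily large sets of one colour. If these entries are zero, we have a triangular submatrix with positive diagonal, whose size is at most $\tau(W)$. So for large sets they are positive. The first half of the rows and the second half of the columns then form an arbitrarily large positive submatrix.

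In a positive submatrix, colour each choice of rows $a<a'$ and columns $b<b'$ according to whether the cross ratio
$$\frac{w_{ab}\,w_{a'b'}}{w_{ab'}\,w_{a'b}}$$
is above $1+\delta$, below $1/(1+\delta)$, or in between. By the product Ramsey theorem \cite{GRS} there are arbitrarily large square submatrices in which all choices have the same colour. If the colour is the third one, scale the first row and the first column to ones. All entries are then within a factor $1+\delta$ of $1$, as required.

It remains to exclude very large submatrices of the other two colours. Reversing the order of the columns exchanges these colours, so consider the first. Keep every $L$-th row and column, $N$ of each. Cross ratios multiply, so all cross ratios now exceed $\Gamma^2=(1+\delta)^{L^2}$. Scale this matrix to a matrix $G$ with $g_{aa}=1$ and $g_{a,a+1}=g_{a+1,a}$. Then $g_{a,a+1}<1/\Gamma$. For $b>a+1$, the cross ratio of the rows $a,a+1$ and the columns $a+1,b$ gives $g_{ab}<g_{a,a+1}\,g_{a+1,b}$. The same argument applies below the diagonal. By induction all off-diagonal entries are less than $1/\Gamma$, and so $\tau(W)\ge N/(1+N/\Gamma)$. For large $N$ and $L$ this contradicts the bound on $\tau$. \qed

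\medskip\noindent
Proof of Theorem 1: Since $\tau(W)$ is at most the term rank, the three cases are exclusive and exhaustive.

(a) Lemma 2 with $d=n$ shows that stability of $\E_n$ implies stability of $\A(1)$. This is the theorem of \cite{WWY}. An entry can fail to be a vertex only if $w_{ij}>0$, so $\E_n\subset\E_d$ when $d$ is at least the term rank.

(b) Put $\varepsilon=C_0^2\tau^{14}/d^2$. If $\varepsilon\le1/2$, Theorem 2 gives $1-\rho_d(\W)\le\varepsilon$. Otherwise $1-\rho_d(\W)\le1<2\varepsilon$. So the upper bound holds with $C=2C_0^2$. The lower bound and the equality $\rho_1(\W)=0$ follow from Lemmas 6, 7(ii), 7(iii) and 8(ii).

(c) Lemmas 6, 7(i) and 8(i) give $\rho_d(\W)\le\rho$ for every $\rho\in(0,1)$. \qed

\head{Remark 2} The matrices of rank one form a class of type (b). For them, Theorems 1 and 3 show that two is the least dimension of faces that gives any guarantee, and that no fixed dimension gives an exact test. We do not know whether the factor $1/2$ is optimal, and we have not tried to optimize the power of $\tau$. The counterexamples use nominal matrices of high degree, and we do not claim the negative results for the special case $A_0=sI-A_c$.

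\head{Remark 3} Theorem 2 also applies to the general interval polynomial matrices of \cite{KM}, in which the coefficient of each power $s^l$ has its own tolerance matrix $W_l$, under the same hypotheses on the degree and on $D$. Let $W$ be the rectangular matrix obtained by stacking $W_0,W_1,\dots$, with rows indexed by pairs $(i,l)$. Steps 1--3 do not require $W$ to be square. Apply them with $K=[-1,1]$ and $V=\{-1,1\}$, and with $y_is^l$ in place of $y_i$. The at most $d$ exceptional pairs lie in at most $d$ rows of the polynomial matrix, and the proof of Lemma 2 applies unchanged. The stacked matrix satisfies $\tau(W)\le\sum_l\tau(W_l)$.

\begin{thebibliography}{19}

\bibitem{Khar} V.L. Kharitonov. Asymptotic stability of an equilibrium position of a family of systems of linear differential equations, Differentsial'nye Uravneniya, vol.14, 2086--2088, 1978.

\bibitem{BHH} A.C. Bartlett, C.V. Hollot and L. Huang. Root locations of an entire polytope of polynomials: It suffices to check the edges, Mathematics of Control, Signals, and Systems, vol.1, 61--71, 1988.

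\bibitem{Ack} J. Ackermann. Does it suffice to check a subset of multilinear parameters in robustness analysis? IEEE Trans. on Automatic Control, vol.37, 487--488, 1992.

\bibitem{Bialas} S. Bialas. A necessary and sufficient condition for the stability of interval matrices, Int. J. Control, vol.37, 717--722, 1983.

\bibitem{BH} B.R. Barmish and C.V. Hollot. Counter-example to a recent result on the stability of interval matrices by S. Bialas, Int. J. Control, vol.39, 1103--1104, 1984.

\bibitem{BFS} B.R. Barmish, M. Fu and S. Saleh. Stability of a polytope of matrices: counterexamples, IEEE Trans. on Automatic Control, vol.33, 569--572, 1988.

\bibitem{CD} J.D. Cobb and C.L. DeMarco. The minimal dimension of stable faces required to guarantee stability of a matrix polytope, IEEE Trans. on Automatic Control, vol.34, 990--992, 1989.

\bibitem{KM} H. Kokame and T. Mori. A Kharitonov-like theorem for interval polynomial matrices, Systems and Control Letters, vol.16, 107--116, 1991.

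\bibitem{WWY} L. Wang, Z. Wang and W. Yu. Stability of polytopic polynomial matrices, arXiv:math/0202238, 2002.

\bibitem{W1} L. Wang. Improved results on robust stability of multivariable interval control systems, arXiv:math/0211010, 2002.

\bibitem{W2} L. Wang. On robust stability of multivariable interval control systems, arXiv:math/0502340, 2005.

\bibitem{LS} M. Langberg and L.J. Schulman. Universal $\varepsilon$-approximators for integrals, Proc. of ACM-SIAM Symposium on Discrete Algorithms, 598--607, 2010.

\bibitem{Cohen} M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation, Proc. of Innovations in Theoretical Computer Science, 181--190, 2015.

\bibitem{Starr} R.M. Starr. Quasi-equilibria in markets with non-convex preferences, Econometrica, vol.37, 25--38, 1969.

\bibitem{Sch} R. Schneider. A measure of convexity for compact sets, Pacific J. Math., vol.58, 617--625, 1975.

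\bibitem{Pick} G. Pick. \"Uber die Wurzeln der charakteristischen Gleichungen von Schwingungsproblemen, Z. Angew. Math. Mech., vol.2, 353--357, 1922.

\bibitem{GRS} R.L. Graham, B.L. Rothschild and J.H. Spencer. Ramsey Theory, 2nd ed., Wiley, New York, 1990.

\end{thebibliography}
\end{document}
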